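\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\tW}{\widetilde W}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\bS}{\overline\Sigma}

\begin{document}
\title{Data-Driven Control with Unknown Noise Statistics:\\ Minimax-Optimal Covariance Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Certifying a controller designed from one noisy trajectory requires an upper bound on the noise covariance. When neither the dynamics nor the noise statistics are known, this bound must come from the same trajectory. Modares recently constructed such a certificate for Gaussian process and measurement noise, and proved that it converges at the rate $\sqrt{\log T/T}$ under an initialization margin. This paper determines how tight a certificate can be. One quasiconvex program certifies the model, the realized noise, and the covariance. It needs no initialization, uses a prior if there is one, and remains valid under any causal feedback when the noise only has bounded kurtosis. For stationary Gaussian data with $n$ states and $O(n)$ inputs and instruments, its relative excess is of order $\sqrt{N/T}+\chi s+s^2$, where $N=n+\log(1/\delta)$ and $s=\min\{r,\sqrt{\kappa N/T}\}$. Here $\chi$ is the regressor--noise correlation, $\kappa$ the weakness of the instruments, and $r$ the prior radius. Below a threshold $T\asymp\kappa N$, $s$ is replaced by $r$. A matching lower bound for arbitrary procedures shows that each term is necessary, and that below the threshold a certificate without a prior must be infinite with probability at least one half. The process- and measurement-noise covariances are also certified separately, up to their exact limits of identifiability, even when the state matrix is singular.
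\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{uarantees} in stochastic data-driven control scale with a bound on the noise covariance. A bound that is too small in some direction voids them, and one that is too large makes the design conservative or infeasible. With noisy state measurements, a valid bound is hard to obtain. The noise can be reconstructed only through the unknown model, and least-squares residuals underestimate it however long the record is.

The closest work is that of Modares~\cite{M1}, whose certificates are used for controller synthesis in~\cite{M2}. Its main result (Theorems~1--2, Lemma~10 and Corollary~1 there) alternates between an instrumental-variable (IV) model set and a covariance envelope, starting from a zonotopic prior. For Gaussian noise, the outputs contain the true quantities and converge at the rate $O_{\Prob}(\sqrt{\log T/T})$, in the case of the covariance under an initialization margin. Prior-free variants are also given \cite[Remark~7, Proposition~2]{M1}. With $n$ states and $m$ inputs, they exist only after a number of samples proportional to $n(n+m)$ (Remark~\ref{rem:compare}). That paper gives neither a finite-sample rate for the conservatism of the certificate nor a lower bound. The later output-feedback design~\cite{MCM} takes the covariances as known. Classical autocovariance methods~\cite{Mehra} take the dynamics as known, and the joint estimators of~\cite{HuLi} use exact state measurements.

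Related work on IV inference concerns the coefficients. Finite-sample error bounds are given in~\cite{Zhang,XWN}. Confidence sets that tolerate weak instruments go back to Anderson and Rubin~\cite{AR}, have self-normalized versions~\cite{GR}, and must be unbounded with positive probability~\cite{GH,Dufour}. To our knowledge, the best possible accuracy of a covariance certificate has not been determined. This paper makes the following contributions.
\begin{itemize}
\item \emph{Certification under weaker hypotheses.} Containment and convergence hold without Gaussianity, prior, or initialization margin, at the rate $\sqrt{\log(1/\delta)/T}$ (Theorems~\ref{thm:valid}--\ref{thm:oracle} and Corollary~\ref{cor:asy}).
\item \emph{Finite-sample tightness.} The conservatism is bounded in terms of dimension, confidence, instrument strength, regressor--noise correlation, and prior radius. The required record length is linear in the dimension (Theorem~\ref{thm:upper}).
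\item \emph{Optimality.} For $m=O(n)$, no valid procedure improves this bound or its sample threshold by more than a constant factor in the worst case (Theorem~\ref{thm:lower}).
\item \emph{Sharp separate noise bounds.} Full-matrix bounds on the two noise covariances converge to the best limits that the data law allows, with no invertibility condition on the state matrix (Theorem~\ref{thm:WV}).
\end{itemize}

\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ the positive-semidefinite order, $X^\dagger$ the pseudoinverse, and $\cond(X)$ the condition number. $\col(\cdot)$ stacks its arguments. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. We repeatedly use
\begin{equation}
(X+Y)(X+Y)^\top\succeq\tfrac12XX^\top-YY^\top. \label{eq:young}
\end{equation}

\section{Problem Formulation and Standing Assumptions}
\subsection{System Model and Assumptions}
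As in~\cite{M1}, the data are generated by
\begin{equation}
x_{k+1}=A^\star x_k+B^\star u_k+\omega_k,\qquad y_k=x_k+\upsilon_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$ and unknown $\theta^\star:=[A^\star\ B^\star]$.

\begin{assumption}\label{ass:noise}
The vectors $\omega_k,\upsilon_k$, $k\ge0$, are centered and mutually independent, with unknown covariances $W\succ0$ and $V\succeq0$. One of the following holds.
\begin{itemize}
\item[(G)] They are Gaussian.
\item[(K)] For a known $\nu\ge3$, each of these vectors $z$ satisfies $\E(v^\top z)^4\le\nu\,(\E(v^\top z)^2)^2$ for all $v$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:prior}
$\|\theta^\star-\theta_0\|\le r_0$ for known $\theta_0$ and $r_0\in(0,\infty]$.
\end{assumption}

Every matrix zonotope lies in such a ball, and $r_0=\infty$ means that there is no prior. With $\phi_k:=\col(y_k,u_k)$,
\begin{equation}
y_{k+1}=\theta^\star\phi_k+\tilde w_k,\qquad
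\tilde w_k:=\omega_k+\upsilon_{k+1}-A^\star\upsilon_k,\qquad
\Sigma:=\E\tilde w_k\tilde w_k^\top=W+V+A^\star VA^{\star\top}.
\end{equation}
We take the record length $T$ to be even. Collecting the columns $k=0,\dots,T-1$ gives $Y_1=\theta^\star\Phi+\tW$.

Let $\mathcal H$ be a $\sigma$-field independent of $\{\omega_k,\upsilon_k\}_{k\ge0}$ that carries $x_0$, the presample, and any exogenous excitation. Put $\mathcal G_k:=\sigma(\mathcal H,\omega_{0:k-1},\upsilon_{0:k-1})$.

\begin{assumption}\label{ass:iv}
The observed instrument $\psi_k\in\R^p$ is $\mathcal G_k$-measurable. The start time $T_0<T$ is deterministic, and the regularizer $\Lambda\succ0$ is observed and $\mathcal G_{T_0}$-measurable. In case (K), $\psi_k^\top\Lambda^{-1}\psi_k\le b/T$ for all $k\ge T_0$ and a deterministic $b>0$.
\end{assumption}

Under any causal feedback, $\psi_k$ may stack outputs and inputs up to time $k-1$ and the exogenous excitation. The last condition can always be enforced by shrinking $\psi_k$ toward zero.

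\subsection{Residual Moments and Certificates}
Let $\Psi\in\R^{p\times T}$ have the columns $\psi_k\mathbf 1\{k\ge T_0\}$, and set $V_\psi:=\Lambda+\Psi\Psi^\top$ and $P:=\Psi^\top V_\psi^{-1}\Psi$. Following~\cite{M1}, we attach to each model its residual $\tW(\theta):=Y_1-\theta\Phi$. Define
\begin{align}
\hS(\theta)&:=\tfrac1T\tW(\theta)\tW(\theta)^\top,&
H(\theta)&:=\tfrac1T\tW(\theta)P\tW(\theta)^\top,&
\hS_\star&:=\hS(\theta^\star),\nonumber\\
Q_T&:=\tfrac1T\Phi\Phi^\top,&
G_T&:=\tfrac1T\Phi P\Phi^\top,&
\hat\kappa&:=\inf\{t>0:Q_T\preceq tG_T\}.
\end{align}
The observable number $\hat\kappa$ is large when the instruments are weak.

A \emph{certificate} at level $\delta\in(0,1)$ is a statistic $\bS$, either a symmetric matrix or $\infty$, such that $\Prob[\Sigma\preceq\bS]\ge1-\delta$ for every admissible system. We measure it by the inflation used in~\cite{M1},
\[
\rho(\bS):=\lambda_{\max}(\Sigma^{-1/2}\bS\Sigma^{-1/2}).
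\]

\section{Uncertainty Quantification and Its Limits}
\subsection{Covariance and Self-Normalized Noise Certificates}
Containment will rest on one event,
\begin{equation}
\mathcal E:\qquad \alpha\Sigma\preceq\hS_\star,\qquad H(\theta^\star)\preceq\eta\,\hS_\star, \label{eq:event}
\end{equation}
with computable $\alpha\in(0,1)$ and $\eta>0$. Put $g_k:=\Sigma^{-1/2}\tilde w_k$. This vector is independent of $\mathcal G_k$ and is $\mathcal G_{k+2}$-measurable. Hence, along the even indices and along the odd indices, the $g_k$ are independent and the instruments are predictable.

The Gaussian case combines the parity split of \cite[Lemma~2]{M1} with the standard covering argument for self-normalized martingales~\cite{SR,Tutorial}.

\begin{lemma}\label{lem:G}
Let Assumptions~\ref{ass:noise}(G) and~\ref{ass:iv} hold, and suppose that $\epsilon_0:=\sqrt{2/T}\,\big(\sqrt n+\sqrt{2\log(8/\delta)}\big)<1$. Set
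\[
\alpha:=(1-\epsilon_0)^2,\qquad\beta:=(1+\epsilon_0)^2,\qquad
\eta:=\frac{8}{3\alpha T}\Big[\log\frac{\det V_\psi}{\det\Lambda}+2\log\frac{4\cdot5^n}{\delta}\Big].
\]
Then, with probability at least $1-\delta$, \eqref{eq:event} holds and $\hS_\star\preceq\beta\Sigma$.
\end{lemma}

\begin{proof}
For a $d\times t$ standard Gaussian matrix $Z$, each of the bounds
\begin{equation}
\sqrt t-\sqrt d-x\le\lambda_{\min}(ZZ^\top)^{1/2},\qquad \|Z\|\le\sqrt t+\sqrt d+x \label{eq:DS}
\end{equation}
fails with probability at most $e^{-x^2/2}$~\cite{DS}. Apply this to the two parity classes with $x^2=2\log(8/\delta)$ and add. This gives $\alpha\Sigma\preceq\hS_\star\preceq\beta\Sigma$ outside an event of probability $\delta/2$.

For $q\in\{0,1\}$, let $Z_q:=\sum g_k\psi_k^\top$ and $\Lambda_q:=\frac12\Lambda+\sum\psi_k\psi_k^\top$, with sums over $T_0\le k<T$ of parity $q$. For a unit vector $v$, the variables $v^\top g_k$ are conditionally standard Gaussian. Conditionally on $\mathcal G_{T_0}$, the self-normalized inequality \cite[Theorem~1]{APS} states that, with probability at least $1-\delta'$,
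\[
\|\Lambda_q^{-1/2}Z_q^\top v\|^2\le\log\frac{\det(2\Lambda_q)}{\det\Lambda}+2\log\frac1{\delta'}.
\]
Take $\delta'=\delta/(4\cdot5^n)$ and a union bound over $q$ and over a $1/2$-net of the sphere with at most $5^n$ points. This costs $\delta/2$. Some net point has inner product at least $7/8$ with the top right singular vector of $\Lambda_q^{-1/2}Z_q^\top$. Thus $\|Z_q\Lambda_q^{-1}Z_q^\top\|$ is at most $(8/7)^2<4/3$ times the right-hand side.

Adding the two matrices $\left[\begin{smallmatrix}Z_q\Lambda_q^{-1}Z_q^\top&Z_q\\Z_q^\top&\Lambda_q\end{smallmatrix}\right]\succeq0$ and taking a Schur complement gives
\[
(Z_0+Z_1)V_\psi^{-1}(Z_0+Z_1)^\top\preceq\textstyle\sum_qZ_q\Lambda_q^{-1}Z_q^\top .
\]
By concavity, $\sum_q\log\det(2\Lambda_q)\le2\log\det V_\psi$. Therefore $H(\theta^\star)\preceq\eta\alpha\Sigma\preceq\eta\hS_\star$.
\end{proof}

With heavy tails, $H(\theta^\star)$ need not concentrate exponentially. Event~\eqref{eq:event}, however, only compares it with $\hS_\star$. This comparison follows from a \emph{lower} bound on the joint Gram matrix of noise and instruments, and lower tails of Gram matrices are known to be light under four moments~\cite{Oliveira}.

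\begin{lemma}\label{lem:K}
Let Assumptions~\ref{ass:noise}(K) and~\ref{ass:iv} hold, let $L:=\log(4(n+p)/\delta)$, and suppose that $T\ge32\nu nL$. Then \eqref{eq:event} holds with probability at least $1-\delta$ for
\[
\alpha:=1-\sqrt{8\nu nL/T},\qquad\eta:=8\max\{n,2b\}\,L/T .
\]
\end{lemma}

\begin{proof}
Since $\nu\ge3$, the kurtosis bound passes to independent sums, and hence to $g_k$. By Cauchy--Schwarz, $\E(I-g_kg_k^\top)^2\preceq\E\|g_k\|^2g_kg_k^\top\preceq\nu nI$. Let $z_k\in\R^p$ be $\mathcal G_k$-measurable with $\|z_k\|^2\le\bar z$, and put
\[
X_k:=\begin{bmatrix}I-g_kg_k^\top&-g_kz_k^\top\\-z_kg_k^\top&0\end{bmatrix}
=\diag(I,z_kz_k^\top)-\begin{bmatrix}g_k\\z_k\end{bmatrix}\begin{bmatrix}g_k\\z_k\end{bmatrix}^\top .
\]
Write $\E_k:=\E[\,\cdot\mid\mathcal G_k]$. Then $\E_kX_k=0$ and $X_k\preceq\max\{1,\bar z\}I$. Separating the diagonal and off-diagonal blocks gives
\begin{equation}
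\E_kX_k^2\preceq2\diag\big((\nu n+\bar z)I,\ nz_kz_k^\top\big). \label{eq:var}
\end{equation}

Let $0<\lambda\le1/\max\{1,\bar z\}$. As $e^x\le1+x+x^2$ for $x\le1$, we have $\log\E_ke^{\lambda X_k}\preceq\lambda^2\E_kX_k^2$. Under this condition, $\tr\exp(\lambda\sum X_k-\lambda^2\sum\E_kX_k^2)$ is a supermartingale along each parity class, with initial value $n+p$ \cite[Lemma~2.1]{Tropp}. Apply Markov's inequality to each class and add. With probability at least $1-\delta/2$,
\begin{equation}
\sum_{k<T}X_k\preceq\lambda\sum_{k<T}\E_kX_k^2+\frac{2L}\lambda I. \label{eq:mart}
\end{equation}

We use \eqref{eq:mart} twice. First take $z_k=0$ and $\lambda=\sqrt{2L/(\nu nT)}$. Here $\E_kX_k^2\preceq\nu nI$, so $\sum g_kg_k^\top\succeq\alpha TI$.

Next take $\bar z=T/(32L)\ge\nu n$, $\lambda=4L/T$, and $z_k=\sqrt{\bar zT/b}\,\Lambda^{-1/2}\psi_k\mathbf 1\{k\ge T_0\}$. Then $2\lambda T(\nu n+\bar z)\le T/2$ and $2L/\lambda=T/2$. Hence \eqref{eq:var} and \eqref{eq:mart} give
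\[
\begin{bmatrix}\sum g_kg_k^\top&\sum g_kz_k^\top\\ \sum z_kg_k^\top&2\lambda n\sum z_kz_k^\top+\frac T2I\end{bmatrix}\succeq0,
\quad\text{that is,}\quad
\begin{bmatrix}\tW\tW^\top&\tW\Psi^\top\\ \Psi\tW^\top&\frac{8nL}T\Psi\Psi^\top+\frac{16bL}T\Lambda\end{bmatrix}\succeq0 .
\]
The last block is at most $\eta V_\psi$, and a Schur complement yields $\tW P\tW^\top\preceq\eta\tW\tW^\top$.
\end{proof}

From now on, $\alpha$ and $\eta$ come from the applicable lemma, whose condition on $T$ is assumed. In case (G), $\mathcal E$ includes the bound $\hS_\star\preceq\beta\Sigma$.

\begin{remark}
Some known tail bound is necessary. Adding to each $\omega_k$ a symmetric disturbance of size $1/\epsilon$ with probability $\epsilon$ changes the data law by at most $T\epsilon$ in total variation, while it increases $\tr\Sigma$ by $1/\epsilon$.
\end{remark}

\subsection{Data- and Prior-Consistent Certificate}
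For multipliers $\pi=(\tau,\mu)\ge0$, let
\[
F_\pi(\theta):=\tau\big[H(\theta)-\eta\hS(\theta)\big]+\mu\big[(\theta-\theta_0)(\theta-\theta_0)^\top-r_0^2I\big].
\]
If $r_0=\infty$, we set $\mu=0$ and omit all terms containing it. The first bracket is of Anderson--Rubin type, like the self-consistent set of \cite[Proposition~2]{M1}. S-procedure upper envelopes also appear in \cite[Remark~7]{M1}. We enclose $\hS(\theta)$ from both sides and minimize the ratio of the two envelopes:
\begin{equation}
c^\star:=\inf_{c\ge1,\ \Gamma\succ0,\ \pi,\pi'\ge0}c
\quad\text{s.t.}\quad
\Gamma\preceq\hS(\theta)+F_{\pi'}(\theta),\quad
\hS(\theta)-F_\pi(\theta)\preceq c\,\Gamma\quad\text{for all }\theta. \label{eq:prog}
\end{equation}
Each constraint has the form $[I\ \theta]\mathcal M[I\ \theta]^\top\succeq0$ for all $\theta$. This is equivalent to $\mathcal M\succeq0$, because the vectors $\col(x,\theta^\top x)$ are dense. For fixed $c$, the constraints are therefore two linear matrix inequalities of size $2n+m$, and $c$ is found by bisection.

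Take any feasible point with $c\le c^\star+1/T$ and return
\begin{equation}
\bS:=\frac c\alpha\,\Gamma,\qquad
\Theta:=\{\theta:\ \|\theta-\theta_0\|\le r_0,\ H(\theta)\preceq\eta c\,\Gamma\}. \label{eq:out}
\end{equation}
The set $\Theta$ is convex and may be intersected with any other valid prior. If \eqref{eq:prog} is infeasible, return $\bS=\infty$ and the prior.

\begin{theorem}\label{thm:valid}
Let Assumptions~\ref{ass:noise}--\ref{ass:iv} hold. On $\mathcal E$, and hence with probability at least $1-\delta$, every feasible point of \eqref{eq:prog} has the following properties.
\begin{enumerate}
\item[(i)] $\Sigma\preceq\bS\preceq(c/\alpha)\hS_\star$. In case (G), the inflation obeys the observable bound $\rho(\bS)\le c\beta/\alpha$.
\item[(ii)] $\theta^\star\in\Theta$, and every $\theta\in\Theta$ satisfies
\[
(\theta-\theta^\star)G_T(\theta-\theta^\star)^\top\preceq4\eta\bS,\qquad
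\tfrac1T\big(\tW(\theta)-\tW\big)\big(\tW(\theta)-\tW\big)^\top\preceq4\hat\kappa\eta\bS .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
On $\mathcal E$, $F_\pi(\theta^\star)\preceq0$ for all $\pi$. Evaluating the constraints at $\theta^\star$ gives $\Gamma\preceq\hS_\star\preceq c\Gamma$. With \eqref{eq:event}, this proves (i) and $\theta^\star\in\Theta$. Since $\tW(\theta)-\tW=(\theta^\star-\theta)\Phi$, the first matrix in (ii) is at most $2H(\theta)+2H(\theta^\star)\preceq4\eta\bS$. The second bound follows from $Q_T\preceq\hat\kappa G_T$.
\end{proof}

It remains to bound $c^\star$. The next result holds path by path and uses neither stationarity nor stability. Let $J_T:=\tW\Phi^\top/T$.

\begin{theorem}\label{thm:oracle}
Suppose that Assumption~\ref{ass:prior} and $\mathcal E$ hold and that $Q_T\succ0$. Let $\pi=(\tau,\mu)\ge0$ satisfy $\tau\eta\le1$ and $K:=\tau G_T+\mu I\succeq8Q_T$. Define
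\[
\zeta:=2\tau\eta+2\mu r_0^2\|\hS_\star^{-1}\|+16\|\hS_\star^{-1/2}J_TK^{-1/2}\|^2,\qquad
\hat\chi:=\|\hS_\star^{-1/2}J_TQ_T^{-1/2}\|\le1 .
\]
Then
\begin{equation}
c^\star\le\frac{1+\zeta}{\max\{1-\zeta,\ 1-\hat\chi^2\}}. \label{eq:oracle}
\end{equation}
In particular, with or without a prior, $\hat\kappa\eta\le1/576$ implies $c^\star\le1+48\sqrt{\hat\kappa\eta}$.
\end{theorem}

\begin{proof}
Write the three terms of $\zeta$ as $2\zeta_1+2\zeta_2+16\zeta_3$, and let $D:=\theta^\star-\theta$. Apply \eqref{eq:young} to both quadratic terms of $F_\pi$, and use \eqref{eq:event} and Assumption~\ref{ass:prior}. This gives
\begin{equation}
F_\pi(\theta)\succeq\tfrac12DKD^\top-(\zeta_1+2\zeta_2)\hS_\star-\zeta_1\hS(\theta). \label{eq:F}
\end{equation}
The difference $\Delta:=\hS(\theta)-\hS_\star$ equals $J_TD^\top+DJ_T^\top+DQ_TD^\top$. By Young's inequality and $K\succeq8Q_T$,
\begin{equation}
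\pm\Delta\preceq\tfrac14DKD^\top+8J_TK^{-1}J_T^\top\preceq\tfrac14DKD^\top+8\zeta_3\hS_\star. \label{eq:Delta}
\end{equation}
Since $0\le\zeta_1\le1$, \eqref{eq:F} and \eqref{eq:Delta} imply, for every $\theta$,
\begin{align*}
\hS(\theta)-F_\pi(\theta)&\preceq(1+2\zeta_1+2\zeta_2)\hS_\star+(1+\zeta_1)\Delta-\tfrac12DKD^\top\preceq(1+\zeta)\hS_\star,\\
\hS(\theta)+F_\pi(\theta)&\succeq(1-2\zeta_1-2\zeta_2)\hS_\star+(1-\zeta_1)\Delta+\tfrac12DKD^\top\succeq(1-\zeta)\hS_\star.
\end{align*}
Completing the square also gives $\hS(\theta)\succeq\hS_\star-J_TQ_T^{-1}J_T^\top\succeq(1-\hat\chi^2)\hS_\star$. Thus $\Gamma=\max\{1-\zeta,1-\hat\chi^2\}\hS_\star$, with $\pi'=\pi$ or $\pi'=0$, proves \eqref{eq:oracle}. There is nothing to prove if the maximum is zero.

For the last claim, take $\mu=0$ and $\tau=\sqrt{8\hat\kappa/\eta}$. Then $\tau\eta\le1$, $K\succeq(\tau/\hat\kappa)Q_T\succeq8Q_T$, and $\zeta_3\le\hat\kappa/\tau$. Hence $\zeta\le12\sqrt{\hat\kappa\eta}\le1/2$, and $c^\star\le1+4\zeta$.
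\end{proof}

\subsection{Large-Data and Finite-Data Properties}
The large-data conclusion of~\cite{M1} now follows without its prior, its margin condition, or Gaussianity. The confidence term also replaces $\log T$.

\begin{corollary}\label{cor:asy}
Let Assumptions~\ref{ass:noise}--\ref{ass:iv} hold for a fixed system, with $T_0=0$, $\Lambda=TI$ and, in case (K), fixed $b$. Suppose that, in probability, $Q_T\to Q_\infty\succ0$, $\Psi\Psi^\top/T\to R_\psi$, and $\Phi\Psi^\top/T\to\Phi_\infty$ of full row rank. Let $\delta\le1/2$, possibly depending on $T$, satisfy $e_T:=\sqrt{\log(1/\delta)/T}\to0$. Then, for a constant $C_\star$ independent of $T$ and with probability at least $1-\delta-o(1)$,
\[
\Sigma\preceq\bS\preceq(1+C_\star e_T)\hS_\star,\qquad
\theta^\star\in\Theta,\qquad\sup_{\theta\in\Theta}\|\theta-\theta^\star\|\le C_\star e_T .
\]
Moreover, $\hS_\star-\Sigma=O_{\Prob}(T^{-1/2})$.
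\end{corollary}

\begin{proof}
The last statement is Chebyshev's inequality on each parity class. Next, $G_T\to\Phi_\infty(I+R_\psi)^{-1}\Phi_\infty^\top\succ0$ and $\det V_\psi/\det\Lambda\to\det(I+R_\psi)$. With probability tending to one, $\hat\kappa$, $\|G_T^{-1}\|$, $\|\hS_\star\|$ and $\eta/e_T^2$ are therefore bounded by constants. As $1-\alpha=O(e_T)$, Theorems~\ref{thm:valid} and~\ref{thm:oracle} give the claims.
\end{proof}

For stationary ergodic data with finite second moments, clipping the instrument at a large enough level $b$ preserves the rank of $\Phi_\infty$, by dominated convergence. To obtain the sharp dependence on the system, we turn to stationary Gaussian experiments.

\begin{assumption}\label{ass:stat}
Case (G) holds, and $\xi_k:=\col(\tilde w_k,\phi_k,\psi_k)$ is a centered stationary Gaussian process with $Q:=\E\phi_k\phi_k^\top\succ0$ and $R_\psi:=\E\psi_k\psi_k^\top\succ0$. For every $v$, the covariance matrix of $(v^\top\xi_k)_{k<T}$ has norm at most $M\,\E(v^\top\xi_0)^2$. With $S:=\operatorname{Cov}(\phi_k\mid\psi_k)$, $G:=Q-S$ and $J:=\E\tilde w_k\phi_k^\top$, the numbers $\kappa\in[1,\infty]$, $\chi\in[0,1]$ and $r\in(0,\infty]$ satisfy
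\[
Q\preceq\kappa G,\qquad |x^\top Jy|\le\chi\,\|\Sigma^{1/2}x\|\,\|S^{1/2}y\|\ \ \forall x,y,\qquad r_0^2\|S\|\|\Sigma^{-1}\|\le r^2 .
\]
Here $\kappa=\infty$ imposes no condition, and $r=\infty$ if $r_0=\infty$.
\end{assumption}

A finite $M\ge1$ exists for every stable linear Gaussian experiment in steady state, in open or closed loop. The value $\chi=1$ is always admissible by Cauchy--Schwarz. None of $M,\kappa,\chi,r$ is used by the procedure.

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0,C_1$ such that the following holds under Assumptions~\ref{ass:noise}--\ref{ass:stat}. Use $T_0=T/2$ and $\Lambda=\sum_{k<T/2}\psi_k\psi_k^\top$, replaced by $I$ if singular. Let $N:=n+m+p+\log(1/\delta)$ and $T\ge C_0M^2N$, and put
\[
s:=\begin{cases}\min\{r,\sqrt{\kappa N/T}\},&T\ge C_0M\kappa N,\\ r,&\text{otherwise.}\end{cases}
\]
If $s^2\le1/C_0$, which is automatic in the first case, or if $\chi\le0.9$, then with probability at least $1-2\delta$,
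\begin{equation}
\Sigma\preceq\bS\preceq\Big[1+C_1\Big(\sqrt{N/T}+\chi s+s^2\Big)\Big]\Sigma. \label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
We may assume $s<\infty$. The constants implied by $\lesssim$ do not depend on $C_0$, which is taken sufficiently large.

\emph{Step 1: sample moments.} Let $\E(v^\top\xi_0)^2=1$. On either half of the record, $\sum(v^\top\xi_k)^2$ is a weighted sum of independent squared standard Gaussians. The weights are at most $M$ and sum to $T/2$. By \cite[Lemma~1]{LM}, the sum differs from $T/2$ by more than $2\sqrt{MTx/2}+2Mx$ with probability at most $2e^{-x}$.

Whiten $\xi_k$ on its range, which has dimension at most $2N$, and take a union bound over a $1/4$-net with at most $9^{2N}$ points. With probability at least $1-\delta$, on both halves and hence on the whole record, every sample second moment of $v^\top\xi_k$ and $v'^\top\xi_k$ then differs from its mean by at most $\epsilon$ times the product of their standard deviations. Here
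\[
\epsilon\lesssim\sqrt{MN/T},\qquad\epsilon\le0.01,\qquad\epsilon^2\lesssim\sqrt{N/T}.
\]
Work on this event and on $\mathcal E$. Then $\log(\det V_\psi/\det\Lambda)\le p$, so $\eta\lesssim N/T$. Also $\beta/\alpha-1\lesssim\sqrt{N/T}$ and $0\prec8Q_T\preceq9Q$.

Let $\Pi:=\E[\phi_k\psi_k^\top]R_\psi^{-1/2}$ and $\hat\Pi:=\frac2T\Phi\Psi^\top R_\psi^{-1/2}$. We have $\Pi\Pi^\top=G$ and $(\hat\Pi-\Pi)(\hat\Pi-\Pi)^\top\preceq\epsilon^2Q$. From $V_\psi\preceq(1+\epsilon)TR_\psi$ we get $G_T\succeq\frac15\hat\Pi\hat\Pi^\top$. Thus \eqref{eq:young} gives
\begin{equation}
G\preceq10G_T+2\epsilon^2Q. \label{eq:G}
\end{equation}

\emph{Step 2: multipliers.} Let $\lambda:=9+\chi/s$. We choose $\pi$ so that
\begin{equation}
K\succeq9Q,\qquad K\succeq\lambda S,\qquad\tau\eta\le1,\qquad
\tau\eta+\mu r_0^2\|\hS_\star^{-1}\|\lesssim N/T+\lambda s^2. \label{eq:want}
\end{equation}
Suppose first that $T\ge C_0M\kappa N$ and $s^2=\kappa N/T$. Then $4\epsilon^2\kappa\le1$, and \eqref{eq:G} gives $Q\preceq20\kappa G_T$. Take $\pi=(20\kappa\lambda,0)$. Then $K\succeq\lambda Q$ and $\tau\eta\lesssim\lambda s^2=9s^2+\chi s$. Since $s^2\le1/C_0$, \eqref{eq:want} holds.

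Otherwise $s=r$. From $Q=G+S$ and \eqref{eq:G} we get $Q\preceq20G_T+2\|S\|I$. Take $\pi=(180,\,2\lambda\|S\|)$. The two bounds on $K$ follow, $\tau\eta\lesssim N/T$, and $\mu r_0^2\|\hS_\star^{-1}\|\le3\lambda r^2$. So \eqref{eq:want} holds again.

\emph{Step 3: conclusion.} By Step~1 and \eqref{eq:want},
\[
|x^\top J_Ty|\le\|\Sigma^{1/2}x\|\big(\chi\|S^{1/2}y\|+\epsilon\|Q^{1/2}y\|\big)
\le(\chi\lambda^{-1/2}+\epsilon)\,\|\Sigma^{1/2}x\|\,\|K^{1/2}y\| .
\]
As $\chi^2/\lambda\le\chi s$, Theorem~\ref{thm:oracle} applies with $\zeta\lesssim\sqrt{N/T}+\chi s+s^2$. If $\zeta\le1/2$, which holds whenever $s^2\le1/C_0$, then $c^\star\le1+4\zeta$. Otherwise $\chi\le0.9$, and the first inequality above gives $\hat\chi\le(\chi+\epsilon)/(1-\epsilon)\le0.92$. In that case $c^\star\le7(1+\zeta)\le21\zeta$. Theorem~\ref{thm:valid}(i) with $c\le c^\star+1/T$ proves \eqref{eq:upper}.
\end{proof}

\begin{remark}\label{rem:compare}
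Program \eqref{eq:prog} is feasible without a prior as soon as $\hat\kappa\eta<1$ and $\col(Y_1,\Phi)$ has full row rank. Indeed, take $\pi'=0$, let $\Gamma$ be the least-squares residual covariance, and take $\tau$ so large that $\tau G_T\succ(1+\tau\eta)Q_T$. In Theorem~\ref{thm:upper}, this happens at $T$ of order $\kappa N$.

The closed-form prior-free certificates of~\cite{M1} use $p=n+m$, $T_0=0$ and $\Lambda=\lambda_\psi I$. They exist only if
\[
\lambda_q:=2\gamma_\psi^2\,\big\|V_\psi^{1/2}(\Phi\Psi^\top)^{-1}Q_T^{1/2}\big\|^2<1,
\qquad\text{where }\gamma_\psi^2\ge n\log\det(V_\psi/\lambda_\psi).
\]
Put $t:=\lambda_{\min}(\Psi\Psi^\top)$. Since $(\lambda_\psi+t)\log(1+t/\lambda_\psi)\ge t$, we have $\gamma_\psi^2V_\psi\succeq n(n+m)tI$. Therefore, for every $\lambda_\psi$,
\[
\lambda_q\ge\frac{2n(n+m)\,\hat\kappa_0}{T\cond(\Psi\Psi^\top)},
\]
where $\hat\kappa_0$ is $\hat\kappa$ computed with $\Lambda=0$. For well-conditioned instruments, that construction needs a record longer by a factor of order $n$.
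\end{remark}

\begin{remark}
If $\psi_k$ contains $y_{k-1}$, $u_{k-1}$ and $u_k$, then $S\preceq\diag(\Sigma,0)$, and $r=r_0\sqrt{\cond(\Sigma)}$ is admissible. Even for $\kappa=\infty$, the bound \eqref{eq:upper} then does not grow with the amplitude of the signals. The initial certificate of \cite[Lemma~3]{M1} grows with its square.
\end{remark}

\subsection{Matching Lower Bound}
A valid certificate must cover every system that the data cannot distinguish from the true one. We hide a perturbation in a random direction, a device familiar from covariance testing~\cite{CaiMa}. Throughout this subsection,
\[
n\ge2,\qquad\delta\le1/16,\qquad N_0:=n+\log(1/\delta)\le T,\qquad h:=\tfrac14\sqrt{N_0/T}.
\]

\begin{lemma}\label{lem:mix}
Let $R,R'\succ0$ have size $T+2$, and suppose that $\Delta:=R^{-1/2}(R'-R)R^{-1/2}$ has norm at most $h$. For $v\in\{\pm n^{-1/2}\}^n$, let
\[
\Prob_0:=\mathcal N(0,R\otimes I_n),\qquad\Prob_v:=\mathcal N\big(0,R\otimes I_n+(R'-R)\otimes vv^\top\big).
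\]
If $\Prob_v(\mathcal A)\le\delta$ for all $v$, then $\Prob_0(\mathcal A)\le7/16$.
\end{lemma}

\begin{proof}
Note that $h\le1/4$ and $T+2\le3T/2$. Suppose first that $n\ge\log(1/\delta)$, so that $Th^2\le n/8$. Gaussian integration and the bound $-\frac12\log(1-x)\le\frac23x$ on $[0,\frac14]$ give
\[
\E_0\Big[\frac{d\Prob_v}{d\Prob_0}\frac{d\Prob_{v'}}{d\Prob_0}\Big]
=\det\big(I-(v^\top v')^2\Delta^2\big)^{-1/2}\le\exp\big(n(v^\top v')^2/8\big).
\]
For independent uniform $v,v'$, the variable $\sqrt n\,v^\top v'$ is $1$-sub-Gaussian, so the right-hand side has mean at most $(3/4)^{-1/2}$. The uniform mixture of the $\Prob_v$ is thus within total variation $\frac12((3/4)^{-1/2}-1)^{1/2}<1/5$ of $\Prob_0$. Hence $\Prob_0(\mathcal A)\le\delta+1/5$.

Suppose next that $n<\log(1/\delta)$, and fix $v$. With $\lambda_i$ the eigenvalues of $\Delta$,
\[
\mathrm{KL}(\Prob_0\|\Prob_v)=\frac12\sum_i\Big[\log(1+\lambda_i)-\frac{\lambda_i}{1+\lambda_i}\Big]\le(T+2)h^2\le\tfrac3{16}\log(1/\delta).
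\]
By data processing, $\Prob_0(\mathcal A)\log(1/\delta)\le\mathrm{KL}(\Prob_0\|\Prob_v)+\log2$. Hence $\Prob_0(\mathcal A)\le\frac3{16}+\frac14$.
\end{proof}

The next theorem covers every procedure, whether or not it uses instruments.

\begin{theorem}\label{thm:lower}
Let $m\ge0$, $\kappa\in[64,\infty)$, $\chi\in[0,1]$ and $r\in(0,\infty]$. Let the inputs be i.i.d.\ $\mathcal N(0,I_m)$, and let $\psi_k=\col(y_{k-1},u_k)$. There is a stable system that satisfies Assumptions~\ref{ass:noise}--\ref{ass:stat} with these $\kappa,\chi,r$, with $M=6$, and with the prior $(\theta_0,r_0)=(\theta^\star,r)$, and that has the following property.

Let $\bS$ be any function of $y_{-1:T}$ and the inputs such that $\Prob[\Sigma\preceq\bS]\ge1-\delta$ for all stable Gaussian systems in the prior, started in steady state. Then, at that system, with probability at least $1/2$,
\begin{equation}
\rho(\bS)\ge1+c_1\Big(\sqrt{N_0/T}+\chi s_0+s_0^2\Big),\qquad
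s_0:=\begin{cases}\min\{r,\sqrt{\kappa N_0/T}\},&T>\kappa N_0/256,\\ r,&\text{otherwise,}\end{cases} \label{eq:lower}
\end{equation}
where $c_1>0$ is absolute. In particular, if $r=\infty$ and $T\le\kappa N_0/256$, then $\bS=\infty$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
\emph{The system.} Let $\gamma:=\kappa^{-1/2}\le1/8$. For $t\in[\gamma,1/2]$, consider the unforced scalar system with pole $t$ and noise variances
\[
W(t):=(1-t^2)\gamma/t,\qquad V(t):=1-\gamma/t .
\]
Its output has variance $1$ and autocovariance $\gamma t^{j-1}$ at lag $j\ge1$. Let $R(t)$ be the covariance of $T+2$ consecutive outputs. The effective noise has variance
\[
\sigma(t)=1-\gamma^2+(t-\gamma)^2 .
\]
The system of the theorem consists of $n$ independent copies with $t=a:=\gamma+\chi/8\le1/4$, and $B^\star=0$. For it,
\[
Q=I,\quad G=\diag(\gamma^2I_n,I_m),\quad S=\diag((1-\gamma^2)I_n,0),\quad J=[-\tfrac\chi8I_n\ \ 0],\quad\Sigma=\sigma(a)I_n .
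\]
The three inequalities of Assumption~\ref{ass:stat} follow.

Since $2\gamma/(1-a)\le1/3$, the spectral density of $(y_k,u_k)$ lies between $\frac23I$ and $\frac43I$. In particular, $R:=R(a)\succeq\frac23I$. Any linear function of $\xi_k$ is a three-tap filter of $(y_k,u_k)$. If its coefficients have total squared norm one, its variance is at least $2/3$ and its spectral density at most $4$. Thus $M=6$ is admissible.

We use three families of alternatives, indexed by $v\in\{\pm n^{-1/2}\}^n$. All have $B=0$, so the inputs are independent of the outputs and do not affect the divergences in Lemma~\ref{lem:mix}. Suppose that each member of a family has effective covariance of norm at least $\sigma'$. Then $\mathcal A:=\{\lambda_{\max}(\bS)<\sigma'\}$ has probability at most $\delta$ under each member. If Lemma~\ref{lem:mix} applies, it follows that $\rho(\bS)\ge\sigma'/\sigma(a)$ with probability at least $9/16$ at the true system.

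\emph{(a) Larger noise.} Multiply both noise variances along $v$ by $1+h$. Then $R'=(1+h)R$ and $\sigma'=(1+h)\sigma(a)$.

\emph{(b) A displaced pole.} Along $v$, use the scalar system with $t=a+d$, where $d:=\min\{r,1/4,h/(8\gamma)\}$. The state matrix changes by $d\,vv^\top$ and stays in the prior. Summing the autocovariance differences gives
\[
\|R(a+d)-R\|\le\frac{2\gamma d}{(1-a)(1-a-d)}\le\tfrac{16}3\gamma d .
\]
Hence $\|\Delta\|\le8\gamma d\le h$, and $\sigma'=\sigma(a+d)=\sigma(a)+\chi d/4+d^2$.

\emph{(c) A hidden coupling.} Suppose that $T\le\kappa N_0/256$, that is, $4\gamma\le h$. Choose a unit vector $v_\perp$ orthogonal to $v$, a finite $\ell\in(0,r]$, and $\epsilon>0$. Set
\[
A'=aI+\ell\,v_\perp v^\top,\qquad W'=W(a)(I-vv^\top)+\epsilon vv^\top,\qquad V'=V(a)(I-vv^\top)+vv^\top .
\]
This system is stable and lies in the prior. For every $\epsilon$, its effective noise has variance $\sigma':=\sigma(a)+\ell^2$ along $v_\perp$.

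At $\epsilon=0$, the stationary state satisfies $v^\top x_k=0$. The coupling is then inactive, and the output law is $\Prob_v$ with $R'=I$. As $\epsilon\downarrow0$, the output covariances converge to this nonsingular limit, so the laws converge in total variation. Therefore $\Prob_v(\mathcal A)\le\delta$. Finally, $\|I-R\|\le\frac83\gamma$ gives $\|\Delta\|\le4\gamma\le h$.

\emph{Conclusion.} Use the available family with the largest $\sigma'$, and note that $\sigma(a)\le2$ and $h/(8\gamma)=\frac1{32}\sqrt{\kappa N_0/T}$. If $T>\kappa N_0/256$, then $s_0\le16$ and $d\ge s_0/64$, so (a) and (b) give \eqref{eq:lower}. Otherwise $d=\min\{r,1/4\}$. For finite $r$, take $\ell=r$ in (c) and use $\chi r\le\chi d+4r^2$. For $r=\infty$, letting $\ell\to\infty$ shows that $\bS$ is finite with probability at most $7/16$.
\end{proof}

\begin{remark}\label{rem:match}
For $m\le n$ and $p=n+m$, one has $N_0\le N\le4N_0$. In their common range, and for any fixed $M\ge6$, Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore determine both the worst-case excess inflation and the threshold $T\asymp\kappa N$ up to constants. For $r\le1$, the two bounds also agree in the constant-factor window between the two thresholds.

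The same holds for the box priors used in the simulations of~\cite{M1}. In (c), obtain $v_\perp$ by zeroing at most one entry of $v$, flipping half of the remaining signs, and normalizing. All the perturbations of $A^\star$ then have entries at most $\sqrt2\,r/n$ in modulus. So \eqref{eq:lower} holds for the box of that half-width, which lies in the ball of radius $2r$.
\end{remark}

\subsection{Sharp Separate Covariance Bounds}
The synthesis in~\cite{M2} uses bounds on $W$ and $V$ individually. Those of \cite[Lemma~12]{M1} require $A^\star$ to be nonsingular. The bound on $W$ there subtracts a multiple of $I$ from the certificate for $\Sigma$, so in general it does not converge to $W$. We use the same lag-one moment, $\Sigma_1:=\E\tilde w_{k+1}\tilde w_k^\top=-A^\star V$, without inverting $A^\star$.

For $X\in\{W,V\}$, put $X_1:=A^\star X$ and $X_2:=A^\star XA^{\star\top}$. These matrices and $U:=W+V$ are polynomials in $(A^\star,\Sigma,\Sigma_1)$:
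\begin{equation}
U=\Sigma+\Sigma_1A^{\star\top},\qquad V_1=-\Sigma_1,\qquad W_1=A^\star U+\Sigma_1,\qquad X_2=X_1A^{\star\top}. \label{eq:poly}
\end{equation}
Define $L_X:=X_1^\top X_2^\dagger$, $X_-:=L_XX_1$, $W_+:=U-V_-$ and $V_+:=U-W_-$. Then $X_-=X^{1/2}\Pi_XX^{1/2}$, where $\Pi_X$ projects onto the row space of $A^\star X^{1/2}$. (The difference $X-X_-$ is a shorted operator~\cite{AT}.) Hence $0\preceq X_-\preceq X\preceq X_+$ and $A^\star X_\pm=A^\star X$. If $A^\star$ is nonsingular, $X_\pm=X$.

These limits cannot be improved. The pairs $(W_+,V_-)$ and $(W_-,V_+)$, and their convex combinations with $(W,V)$, all have the same $\Sigma$ and $\Sigma_1$. In a stable, stationary, open-loop Gaussian experiment, they produce the same data law.

Suppose that $\bS$ is finite and $G_T\succ0$, and pick $\hat\theta=[\hat A\ \hat B]\in\Theta$. Let $\hat w_k$ be the columns of $\tW(\hat\theta)$, and let $\widehat\Xi$ be the sample second moment of $\col(\hat w_k,\hat w_{k+1})$, $0\le k\le T-2$. Its first block column estimates $\col(\Sigma,\Sigma_1)$. Substitute these estimates and $\hat A$ into \eqref{eq:poly}, and afterwards symmetrize $\hat U$ and $\hat X_2$. Set
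\begin{gather*}
\epsilon_A:=2\sqrt{\eta\|\bS\|\|G_T^{-1}\|},\qquad
d_1:=4\sqrt{\hat\kappa\eta\|\bS\|},\qquad
d_2:=\sqrt{\tfrac3{T-1}}\,\big(\sqrt{2n}+\sqrt{2\log(6/\delta)}\big),\\
\epsilon_\Xi:=2d_1\|\widehat\Xi\|^{1/2}+d_1^2+2\|\bS\|(2d_2+d_2^2),\qquad
\bar a:=\max\{1,\|\hat A\|+\epsilon_A\},\qquad
\epsilon:=7\big(\bar a^3\epsilon_\Xi+3\bar a^2\|\bS\|\epsilon_A\big).
\end{gather*}
The separate certificates are
\[
\underline X:=\hat X_1^\top(\hat X_2+\epsilon I)^{-1}\hat X_1-\epsilon I,\qquad
\overline W:=\hat U+\epsilon I-\underline V,\qquad\overline V:=\hat U+\epsilon I-\underline W .
\]

\begin{theorem}\label{thm:WV}
Let Assumptions~\ref{ass:noise}(G), \ref{ass:prior} and~\ref{ass:iv} hold, and let $\epsilon':=4\epsilon(1+\max\{\|L_W\|,\|L_V\|\})^2$. With probability at least $1-2\delta$, whenever $\bS$ is finite and $G_T\succ0$, the certificates are well defined and
\[
X_--\epsilon'I\preceq\underline X\preceq X\preceq\overline X\preceq X_++\epsilon'I,\qquad X\in\{W,V\}.
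\]
Under the conditions of Corollary~\ref{cor:asy}, $\epsilon'=O(\sqrt{\log(1/\delta)/T})$ with probability at least $1-2\delta-o(1)$.
\end{theorem}

\begin{proof}
The vectors $\col(\tilde w_k,\tilde w_{k+1})$ are Gaussian with a common covariance $\Xi$, where $\|\Xi\|\le2\|\Sigma\|$. They are independent within each residue class modulo $3$. Apply \eqref{eq:DS} to the three classes. With probability at least $1-\delta$, their sample second moment is within $\|\Xi\|(2d_2+d_2^2)$ of $\Xi$.

On $\mathcal E$, Theorem~\ref{thm:valid}(ii) gives $\|\hat A-A^\star\|\le\epsilon_A$. It also shows that the stacked true and residual data matrices, divided by $\sqrt{T-1}$, differ by at most $d_1$ in norm. Hence $\|\widehat\Xi-\Xi\|\le\epsilon_\Xi$.

Each expression in \eqref{eq:poly} expands into at most three monomials, of degree at most three in $A^\star$. By telescoping, each monomial is estimated within $\epsilon/7$. Thus $\hat U$, $\hat X_1$ and $\hat X_2$ have errors at most $3\epsilon/7$, and
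\[
\begin{bmatrix}X_-&X_1^\top\\X_1&X_2\end{bmatrix}\succeq0
\quad\text{implies}\quad
\begin{bmatrix}X_-+\epsilon I&\hat X_1^\top\\\hat X_1&\hat X_2+\epsilon I\end{bmatrix}\succ0 .
\]
A Schur complement gives $\underline X\preceq X_-$. Conversely, completing the square and using $L_XX_1=L_XX_2L_X^\top=X_-$ gives
\[
\underline X\succeq L_X\hat X_1+\hat X_1^\top L_X^\top-L_X(\hat X_2+\epsilon I)L_X^\top-\epsilon I\succeq X_--2\epsilon(1+\|L_X\|)^2I .
\]
The bounds on $\overline X$ follow from $U\preceq\hat U+\epsilon I\preceq U+2\epsilon I$. The rate follows from the bounds in the proof of Corollary~\ref{cor:asy}.
\end{proof}

The condition $G_T\succ0$ does not require $A^\star$ to be invertible, since past inputs may serve as instruments.

\section{Conclusion}
One quasiconvex program certifies the model, the realized noise, and its covariance from a single trajectory, under bounded kurtosis and causal feedback, with no initialization and an optional prior. For stationary Gaussian data, its excess inflation is of order $\sqrt{N/T}+\chi s+s^2$. Both this rate and the threshold $T\asymp\kappa N$ are minimax optimal in the range of Remark~\ref{rem:match}.

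The optimality statement is a worst-case one, and it leaves open the regime $m\gg n$ and the exact role of the mixing constant $M$. For heavy-tailed noise, finite-sample tightness is proved relative to the sample covariance of the unobserved noise, and no optimality is claimed. The constants have not been optimized, and no simulations are reported.

\begin{thebibliography}{99}
\bibitem{M1} H. Modares, ``Data-driven LQR with uncertainty refinement and domain randomization---Part I: Certified uncertainty refinement,'' arXiv:2610.33790, 2026.
\bibitem{M2} H. Modares, ``Data-driven LQR with uncertainty refinement and domain randomization---Part II: Fisher-majorized certified policy iteration,'' arXiv:2610.33795, 2026.
\bibitem{MCM} A. Modares, T. Charalambous, and H. Modares, ``Data-driven stochastic LQR control with probabilistic guarantees and uncertainty refinement,'' arXiv:2611.05533, 2026.
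\bibitem{Mehra} R. K. Mehra, ``On the identification of variances and adaptive Kalman filtering,'' \emph{IEEE Trans. Autom. Control}, vol.~15, 1970.
\bibitem{HuLi} Y. Hu and N. Li, ``Joint identification of linear dynamics and noise covariance via distributional estimation,'' arXiv:2604.14130, 2026.
\bibitem{Zhang} Y. Zhang \emph{et al.}, ``Error-in-variables methods for efficient system identification with finite-sample guarantees,'' arXiv:2504.09057, 2025.
\bibitem{XWN} E. Xia, M. J. Wainwright, and W. Newey, ``Instrumental variables: A non-asymptotic viewpoint,'' arXiv:2410.02015, 2024.
\bibitem{AR} T. W. Anderson and H. Rubin, ``Estimation of the parameters of a single equation in a complete system of stochastic equations,'' \emph{Ann. Math. Statist.}, vol.~20, 1949.
\bibitem{GR} E. Gautier and C. Rose, ``High-dimensional instrumental variables regression and confidence sets,'' arXiv:1105.2454.
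\bibitem{GH} L. J. Gleser and J. T. Hwang, ``The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models,'' \emph{Ann. Statist.}, vol.~15, 1987.
\bibitem{Dufour} J.-M. Dufour, ``Some impossibility theorems in econometrics with applications to structural and dynamic models,'' \emph{Econometrica}, vol.~65, 1997.
\bibitem{SR} T. Sarkar and A. Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{Proc. ICML}, 2019.
\bibitem{Tutorial} I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, ``A tutorial on the non-asymptotic theory of system identification,'' arXiv:2309.03873, 2023.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NeurIPS}, 2011.
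\bibitem{Oliveira} R. I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016.
\bibitem{Tropp} J. A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, 2011.
\bibitem{LM} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\bibitem{CaiMa} T. T. Cai and Z. Ma, ``Optimal hypothesis testing for high dimensional covariance matrices,'' \emph{Bernoulli}, vol.~19, 2013.
\bibitem{AT} W. N. Anderson and G. E. Trapp, ``Shorted operators II,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
\end{thebibliography}
\end{document}
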